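\documentclass[prl,amsmath,amssymb,twocolumn,10pt]{revtex4-1}
\usepackage{hyperref}
\newcommand{\Ai}{\mathrm{Ai}}

\begin{document}

\title{Trapped free fermions at finite temperature:\\ a short proof of the bulk and edge limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the large $N$ limits found by Dean, Le Doussal, Majumdar and Schehr for $N$ free fermions in a one-dimensional harmonic trap of frequency $\omega$, in the canonical ensemble at inverse temperature $\beta$. For $\beta\hbar\omega=y/N$ the average density is a polylogarithm and the bulk correlations are determinantal. For $\beta\hbar\omega=bN^{-1/3}$ the edge correlations are given by the finite temperature Airy kernel, and the law of the rightmost fermion tends to the Fredholm determinant known from the Kardar-Parisi-Zhang equation at time $b^3$. The proof has two steps. Newton's inequality shows that, at every $N$ and $\beta$, each canonical correlation function lies between two grand canonical determinants with explicit fugacities. Mehler's formula and dominated convergence then give the common limit of the two bounds. We use no saddle point analysis and no asymptotics of Hermite polynomials.
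\end{abstract}

\maketitle

Experiments on cold atoms have made trapped Fermi gases in low dimensions a subject of lasting interest \cite{BDZ08}. Their simplest model consists of $N$ spinless fermions on a line, without interactions, in the potential $m\omega^2x^2/2$. In the ground state the positions are distributed, up to scale, like the eigenvalues of the Gaussian Unitary Ensemble \cite{mehta,eisler}. They therefore form a determinantal process, with a semicircular density, the sine kernel in the bulk and the Airy kernel at the edge. The rightmost particle follows the Tracy-Widom (TW) law \cite{TW94}.

At temperature $T=1/\beta>0$ the gas corresponds to the matrix model of Moshe, Neuberger and Shapiro \cite{MNS94}. Its grand canonical version is still determinantal, and Johansson obtained its scaling limits \cite{Joh07}. At fixed $N$ the determinantal structure is lost. Dean, Le Doussal, Majumdar and Schehr \cite{DLMS15,DLMS16} argued, by a saddle point in the fugacity, that it reappears as $N\to\infty$. They computed the limiting density and kernels, and recognized at the edge the exact solution of the Kardar-Parisi-Zhang (KPZ) equation. Liechty and Wang \cite{LW20} then proved the limits of the bulk correlations and of the rightmost particle. Their proof fixes $N$ by a contour integral, and so requires the asymptotics of determinants, and of Fredholm determinants, at complex fugacity.

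Here we replace that integral by an inequality between positive quantities, valid at every $N$. Only two real fugacities enter, and the corresponding kernels are handled by one elementary rule that serves both in the bulk and at the edge.

{\it Summary of results.} We set $\hbar=m=\omega=1$; to restore units, replace $x$ by $x\sqrt{m\omega/\hbar}$ and $\beta$ by $\beta\hbar\omega$. The level $k\in\Omega=\{0,1,2,\dots\}$ has energy $\epsilon_k=k+1/2$, weight $w_k=e^{-\beta\epsilon_k}$ and wave function
\[
\varphi_k(x)=(\sqrt\pi\,2^kk!)^{-1/2}H_k(x)\,e^{-x^2/2},
\]
with $H_k$ the Hermite polynomial. For a set $A$ of $n$ levels, let $D_A(x_1,\dots,x_n)=\det[\varphi_k(x_j)]_{k\in A,\,j\le n}$. In the canonical ensemble the occupied levels form a random $N$-element set $S$, of probability $Z_N^{-1}\prod_{k\in S}w_k$. The joint density of the positions is the average $P_{\rm joint}=\langle D_S^2\rangle/N!$ over $S$. The correlation functions are
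\begin{equation}\label{Rn}
R_n(x_1,\dots,x_n)=\frac{N!}{(N-n)!}\int P_{\rm joint}\,dx_{n+1}\cdots dx_N ,
\end{equation}
and the average density is $\rho_N=R_1/N$. We write the Fermi factor as
\[
f(a)=\frac{a}{1+a},\qquad a>0 .
\]
In (i)--(iii) below, $N\to\infty$ with $n$ and all scaled variables fixed.

(i) {\it Bulk.} Let $\beta=y/N$ with $y>0$, and let $x_i=z\sqrt{2/\beta}+u_i/\sqrt N$ with $z,u_i$ real. Then
\begin{gather}
N^{-n/2}R_n(x_1,\dots,x_n)\to\det_{i,j\le n}K^{\rm bulk}_{y,z}(u_i-u_j),\label{bulk}\\
K^{\rm bulk}_{y,z}(v)=\int_{-\infty}^\infty\frac{dp}{2\pi}\,e^{ipv}f\big((e^y-1)e^{-z^2-yp^2/2}\big).\label{Kbulk}
\end{gather}
In particular, with ${\rm Li}_{1/2}$ the polylogarithm,
\begin{equation}\label{density}
\sqrt N\rho_N\big(z\sqrt{2/\beta}\big)\to-\frac{{\rm Li}_{1/2}\big(-(e^y-1)e^{-z^2}\big)}{\sqrt{2\pi y}} .
\end{equation}

(ii) {\it Edge.} Let $\beta=bN^{-1/3}$ with $b>0$. Put $\ell_N=N^{-1/6}/\sqrt2$ and $x_i=\sqrt{2N}+s_i\ell_N$ with $s_i$ real. Then
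\begin{gather}
\ell_N^{\,n}R_n(x_1,\dots,x_n)\to\det_{i,j\le n}K^{\rm ff}_b(s_i,s_j),\label{edge}\\
K^{\rm ff}_b(s,s')=\int_{-\infty}^\infty dp\,\frac{\Ai(s+p)\Ai(s'+p)}{1+e^{-bp}},\label{Kff}
\end{gather}
where $\Ai$ is the Airy function. For every real $\xi$, the rightmost position $x_{\max}$ satisfies
\begin{equation}\label{max}
\Pr\big(x_{\max}\le\sqrt{2N}+\xi\ell_N\big)\to\det(I-P_\xi K_b^{\rm ff}P_\xi),
\end{equation}
where $P_\xi$ restricts to $[\xi,\infty)$.

The link with KPZ noticed in \cite{DLMS15} is read off from (\ref{max}). Let $h$ be the Cole-Hopf solution of $\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\eta$, with $\eta$ a unit space-time white noise and $e^{h(x,0)}=\delta(x)$. It is known \cite{SS10,CLR10,Dot10,ACQ11} that at time $t=b^3$ the average of $\exp(-e^{h(0,t)+t/12-b\xi})$ equals the determinant in (\ref{max}). We do not use this fact.

(iii) {\it Other temperatures.} If $N\beta\to0$, the density is Gaussian: $\rho_N(z\sqrt{2/\beta})\sim\sqrt{\beta/2\pi}\,e^{-z^2}$. If $N\beta\to\infty$, as happens in (ii), then (\ref{bulk}) holds at the points $x_i=X\sqrt N+u_i/\sqrt N$ with the sine kernel $\sin(p_Fv)/(\pi v)$, where $p_F=\sqrt{\max(2-X^2,0)}$. For $n=1$ this is the semicircle law. If $N^{1/3}\beta\to\infty$, then (\ref{edge}) and (\ref{max}) hold with the Airy kernel $K_{\rm Ai}(s,s')=\int_0^\infty dp\,\Ai(s+p)\Ai(s'+p)$, which gives the TW law.

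All three statements rest on a comparison with the grand canonical kernel at fugacity $\zeta>0$,
\begin{equation}\label{Kzeta}
K_\zeta(x,x')=\sum_{k\ge0}f(\zeta w_k)\,\varphi_k(x)\varphi_k(x').
\end{equation}
For all $\beta>0$, all $1\le n\le N$ and all real $x_1,\dots,x_n$, we show that
\begin{equation}\label{sandwich}
\det_{i,j\le n}K_{\zeta_{N-n+1}}(x_i,x_j)\le R_n\le\det_{i,j\le n}K_{\zeta_{N+1}}(x_i,x_j),
\end{equation}
with the fugacities
\begin{equation}\label{zetaM}
\zeta_M=\frac{Z_{M-1}}{Z_M}=e^{-\beta/2}\big(e^{\beta M}-1\big).
\end{equation}
We prove (\ref{sandwich}), (i) and (ii) in turn. Statement (iii) is deduced from the same formulas in the Supplementary Material.

The tools are classical. Exact formulas for canonical occupation numbers are given in \cite{Sch00,GGT18}. The reduction of $R_n$ to occupation probabilities, and their expression by symmetric polynomials, are standard; see \cite{BAT19}, where the two ensembles are compared by a saddle point approximation. That log-concavity yields monotonicity in a conditioned sum goes back to Efron \cite{Efron}, and squeezing a fixed-size model between two models of random size is the idea of de-Poissonization \cite{Joh98}. Expressing Fermi averages through the propagator is the method of Sondheimer and Wilson \cite{SW51}. Propagators were applied to trapped gases in \cite{vZ03}, and to the grand canonical bulk and edge kernels in \cite{DLMS16}. Our contribution is the pointwise bound (\ref{sandwich}), which we have not found in the literature, and the short rigorous argument built on it.

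{\it Occupation numbers.} Expand $D_S$ along its first $n$ columns:
\[
D_S=\sum_{A\subset S,\,|A|=n}\pm D_A(x_1,\dots,x_n)\,D_{S\setminus A}(x_{n+1},\dots,x_N).
\]
The functions $D_{S\setminus A}$ are mutually orthogonal, with squared norm $(N-n)!$. Hence (\ref{Rn}) becomes
\[
R_n=\sum_{|A|=n}D_A^2\,\Pr(A\subset S).
\]
On the other hand, the Cauchy-Binet formula gives
\[
\det_{i,j\le n}K_\zeta(x_i,x_j)=\sum_{|A|=n}D_A^2\prod_{k\in A}f(\zeta w_k).
\]
Since $D_A^2\ge0$, Eq.~(\ref{sandwich}) will follow once we show, for $|A|=n$, that
\begin{equation}\label{levels}
\prod_{k\in A}f(\zeta_{N-n+1}w_k)\le\Pr(A\subset S)\le\prod_{k\in A}f(\zeta_{N+1}w_k).
\end{equation}

Let $B$ be $\Omega$ with finitely many levels removed. Let $Z_M(B)$ be the partition function of $M$ fermions on $B$, that is, the $M$th elementary symmetric function of $(w_k)_{k\in B}$, with $Z_0=1$ and $Z_{-1}=0$. Put $\zeta_M(B)=Z_{M-1}(B)/Z_M(B)$ for $M\ge0$.

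This ratio is nondecreasing in $M$, by Newton's inequality $Z_{M-1}Z_{M+1}\le Z_M^2$ \cite{HLP}. Indeed, a monomial of degree $2M$ in which $2j$ weights occur once and the others twice has coefficient $\binom{2j}{j-1}$ on the left and $\binom{2j}{j}$ on the right.

Now add a level $k\notin B$. It is either empty or occupied, so for $M\ge1$
\[
\zeta_M(B\cup\{k\})=\frac{Z_{M-1}(B)+w_kZ_{M-2}(B)}{Z_M(B)+w_kZ_{M-1}(B)} .
\]
This is a weighted mean of $\zeta_{M-1}(B)$ and $\zeta_M(B)$. Applying this observation to $M$ and to $M+1$ gives
\[
\zeta_M(B\cup\{k\})\le\zeta_M(B)\le\zeta_{M+1}(B\cup\{k\}).
\]
If $B$ lacks $r$ levels, we restore them one at a time and find
\begin{equation}\label{interlace}
\zeta_M\le\zeta_M(B)\le\zeta_{M+r}\qquad(M\ge1).
\end{equation}

Write $A=\{k_1,\dots,k_n\}$, fix $r\le n$, and condition on $k_1,\dots,k_{r-1}$ being occupied. There remain $M=N-r+1$ fermions to place on $k_r$ and on $B=\Omega\setminus\{k_1,\dots,k_r\}$. The placements that use $k_r$ have total weight $w_{k_r}Z_{M-1}(B)$, and the others have total weight $Z_M(B)$. The conditional probability is thus exactly a Fermi factor,
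\[
\Pr(k_r\in S\,|\,k_1,\dots,k_{r-1}\in S)=f\big(\zeta_M(B)\,w_{k_r}\big).
\]
By (\ref{interlace}), its fugacity lies between $\zeta_{N-r+1}\ge\zeta_{N-n+1}$ and $\zeta_{N+1}$. As $f$ is increasing, the product over $r=1,\dots,n$ gives (\ref{levels}), and with it (\ref{sandwich}).

To evaluate $\zeta_M$, separate the configurations according to whether level $0$ is empty or occupied, and shift the levels $k\ge1$ down by one. This gives
\[
Z_M=e^{-\beta M}Z_M+e^{-\beta(M-1/2)}Z_{M-1},
\]
which is (\ref{zetaM}).

{\it Average density and kernel in the bulk.} For ${\rm Re}\,\tau>0$, Mehler's formula \cite[Eq.~18.18.28]{DLMF} gives the propagator $G_\tau(x,x')=\sum_ke^{-\tau\epsilon_k}\varphi_k(x)\varphi_k(x')$ as
\begin{multline}\label{mehler}
G_\tau(x,x')=\frac{e^{-\tau/2}}{\sqrt{\pi(1-e^{-2\tau})}}\\
\times\exp\Big[-\frac{(x+x')^2}{4}\tanh\frac\tau2-\frac{(x-x')^2}{4}\coth\frac\tau2\Big].
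\end{multline}
Square roots are principal, and the prefactor is asymptotic to $(2\pi\tau)^{-1/2}$ as $\tau\to0$. The Fourier transform $\int d\nu\,e^{i\nu v}/\cosh\pi\nu=1/\cosh(v/2)$, taken at $v=\ln a$, can be written
\begin{equation}\label{fourier}
f(a)=\int_{-\infty}^\infty\frac{d\nu}{2\cosh\pi\nu}\,a^{1/2+i\nu}.
\end{equation}
For a length $\ell>0$, set
\[
g(\theta;x,x')=\ell\,\zeta^\theta\,G_{\beta\theta}(x,x').
\]
On the line ${\rm Re}\,\theta=1/2$ the series for $G_{\beta\theta}$ converges absolutely, and $2|\varphi_k(x)\varphi_k(x')|\le\varphi_k(x)^2+\varphi_k(x')^2$ gives
\begin{equation}\label{dom}
2|g(\theta;x,x')|\le g(\tfrac12;x,x)+g(\tfrac12;x',x').
\end{equation}
We may therefore insert (\ref{fourier}) into (\ref{Kzeta}) and sum under the integral:
\begin{equation}\label{rep}
\ell K_\zeta(x,x')=\int_{-\infty}^\infty\frac{d\nu}{2\cosh\pi\nu}\,g(\tfrac12+i\nu;x,x').
\end{equation}

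This yields the rule announced above. Let $\ell,\zeta,\beta,x,x'$ depend on $N$, with the right side of (\ref{dom}) bounded. Suppose that, for each fixed $\theta$ with ${\rm Re}\,\theta=1/2$,
\begin{equation}\label{hyp}
g(\theta;x,x')\to\int dp\,\psi(p)\,a(p)^\theta ,
\end{equation}
where $a(p)>0$ and $\int dp\,|\psi|\sqrt a<\infty$. Then
\begin{equation}\label{rule}
\ell K_\zeta(x,x')\to\int dp\,\psi(p)\,f\big(a(p)\big).
\end{equation}
Indeed, (\ref{dom}) allows dominated convergence in (\ref{rep}). Fubini's theorem and (\ref{fourier}) then turn $a^\theta$ back into $f(a)$. In both our applications, the boundedness required is just (\ref{hyp}) at $\theta=1/2$ and coinciding points.

In the bulk, take $\beta=y/N$, $\ell=N^{-1/2}$, $x=z\sqrt{2/\beta}+u\ell$ and $x'=z\sqrt{2/\beta}+u'\ell$. Suppose that $\zeta\to c>0$. Since $\tau=\beta\theta\to0$, Eq.~(\ref{mehler}) gives
\begin{align*}
g(\theta;x,x')&\to\frac{c^\theta}{\sqrt{2\pi y\theta}}\exp\Big[-z^2\theta-\frac{(u-u')^2}{2y\theta}\Big]\\
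&=\int\frac{dp}{2\pi}\,e^{ip(u-u')}\big(c\,e^{-z^2-yp^2/2}\big)^\theta .
\end{align*}
By (\ref{rule}),
\begin{equation}\label{bulkGC}
\ell K_\zeta(x,x')\to\int\frac{dp}{2\pi}\,e^{ip(u-u')}f\big(c\,e^{-z^2-yp^2/2}\big).
\end{equation}
Both fugacities in (\ref{sandwich}) tend to $c=e^y-1$. The two bounds thus have the same limit, which proves (\ref{bulk}). For $n=1$, the substitution $q=yp^2/2$ and the representation $-{\rm Li}_{1/2}(-a)=\int_0^\infty dq\,f(ae^{-q})/\sqrt{\pi q}$ \cite[Eq.~25.12.11]{DLMF} give (\ref{density}). At $z=0$ the same substitution brings (\ref{Kbulk}) to the form found in \cite{DLMS15}.

{\it Edge kernel and rightmost fermion.} Put $\delta=N^{-1/3}$, and take $\beta=b\delta$, $\ell=\ell_N=\sqrt{\delta/2}$, $x=\sqrt{2N}+s\ell$ and $x'=\sqrt{2N}+s'\ell$. Suppose now that $\zeta e^{-\beta N}\to c>0$. With $\bar s=(s+s')/2$ and $\tau=\beta\theta$, Eq.~(\ref{mehler}) reads
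\begin{equation}\label{gedge}
g(\theta;x,x')=(\zeta e^{-\beta N})^\theta\,\frac{\ell\,e^{-\tau/2}}{\sqrt{\pi(1-e^{-2\tau})}}\,e^{E},
\end{equation}
where
\begin{multline}\label{exponent}
E=N\Big(\tau-2\tanh\frac\tau2\Big)-\Big(\frac{2\bar s}{\delta}+\frac{\delta\bar s^2}{2}\Big)\tanh\frac\tau2\\
-\frac{\delta(s-s')^2}{8}\coth\frac\tau2 .
\end{multline}
Write $\tau=\sigma\delta$, so that $\sigma=b\theta$ is fixed. Using $\tanh(\tau/2)=\tau/2-\tau^3/24+O(\tau^5)$, we get
\begin{align}
g(\theta;x,x')&\to\frac{c^\theta}{\sqrt{4\pi\sigma}}\exp\Big[\frac{\sigma^3}{12}-\bar s\sigma-\frac{(s-s')^2}{4\sigma}\Big]\nonumber\\
&=c^\theta\int dp\,\Ai(s+p)\Ai(s'+p)\,e^{\sigma p}.\label{airy}
\end{align}
The equality is a known integral \cite{Oko02}, rederived in the Supplementary Material. It converges absolutely, because $\Ai$ is bounded and decays faster than any exponential at $+\infty$. The rule (\ref{rule}), with $a(p)=ce^{bp}$, gives
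\begin{equation}\label{edgeGC}
\ell K_\zeta(x,x')\to\int dp\,\Ai(s+p)\Ai(s'+p)\,f(ce^{bp}).
\end{equation}
By (\ref{zetaM}), both fugacities in (\ref{sandwich}) have $c=1$. This proves (\ref{edge}).

For the rightmost fermion we also need a tail bound, and the same formula provides it. Take $s=s'$ and $\theta=1/2$, so that $\tau=\beta/2$ is real. The fraction in (\ref{gedge}) equals $\ell/\sqrt{2\pi\sinh\tau}\le(2\pi b)^{-1/2}$. The first term of (\ref{exponent}) is at most $N\tau^3/12=b^3/96$, and the term in $\bar s^2$ is nonpositive. Since $f(a)\le\sqrt a$,
\[
\ell K_\zeta(x,x)\le g(\tfrac12;x,x)\le Ce^{-\kappa s},\qquad\kappa=\frac2\delta\tanh\frac{b\delta}{4},
\]
with $C$ independent of $N$ and $s$. For large $N$ we have $b/4\le\kappa\le b/2$, and so
\begin{equation}\label{tail}
\ell K_\zeta(x,x)\le C_\xi\,e^{-bs/4}\qquad\text{for all }s\ge\xi .
\end{equation}
The matrix $[K_\zeta(x_i,x_j)]$ is positive semidefinite, so its determinant is at most the product of its diagonal entries. The upper bound in (\ref{sandwich}) has the same fugacity for every $n$. Therefore, for all $n\le N$ and $s_i\ge\xi$,
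\begin{equation}\label{tailn}
0\le\ell^nR_n(x_1,\dots,x_n)\le\prod_{i=1}^nC_\xi\,e^{-bs_i/4}.
\end{equation}
By inclusion-exclusion, the probability in (\ref{max}) equals
\[
1+\sum_{n=1}^N\frac{(-1)^n}{n!}\int_{[\xi,\infty)^n}\ell^nR_n(x_1,\dots,x_n)\,ds_1\cdots ds_n .
\]
The bound (\ref{tailn}), divided by $n!$, is integrable and summable over $n$. By dominated convergence we may replace $\ell^nR_n$ by its limit (\ref{edge}). The result is the Fredholm series of $\det(I-P_\xi K^{\rm ff}_bP_\xi)$, which proves (\ref{max}).

We have obtained the density, the bulk and edge correlations and the law of the rightmost fermion at fixed particle number from one inequality and one Gaussian formula. The inequality (\ref{sandwich}), with $\zeta_M=Z_{M-1}/Z_M$, uses only the orthonormality of the $\varphi_k$ and the convergence of $\sum_kw_k$. It therefore holds, for almost all positions, in any dimension and in any trap with a finite one-particle partition function. The scaling limits, however, are proved here only for the one-dimensional harmonic trap. For the other potentials considered in \cite{DLMS15,DLMS16}, one would still have to estimate $\zeta_M$ and the propagator.

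\begin{thebibliography}{99}

\bibitem{BDZ08} I. Bloch, J. Dalibard and W. Zwerger, Rev. Mod. Phys. {\bf 80}, 885 (2008).

\bibitem{mehta} M. L. Mehta, {\it Random Matrices} (Academic Press, Boston, 1991).

\bibitem{eisler} V. Eisler, Phys. Rev. Lett. {\bf 111}, 080402 (2013).

\bibitem{TW94} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 159}, 151 (1994).

\bibitem{MNS94} M. Moshe, H. Neuberger and B. Shapiro, Phys. Rev. Lett. {\bf 73}, 1497 (1994).

\bibitem{Joh07} K. Johansson, Probab. Theory Relat. Fields {\bf 138}, 75 (2007).

\bibitem{DLMS15} D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. Lett. {\bf 114}, 110402 (2015); arXiv:1412.1590.

\bibitem{DLMS16} D. S. Dean, P. Le Doussal, S. N. Majumdar and G. Schehr, Phys. Rev. A {\bf 94}, 063622 (2016); arXiv:1609.04366.

\bibitem{LW20} K. Liechty and D. Wang, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 56}, 1072 (2020); arXiv:1706.06653, Theorems 1--3.

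\bibitem{SS10} T. Sasamoto and H. Spohn, Phys. Rev. Lett. {\bf 104}, 230602 (2010).

\bibitem{CLR10} P. Calabrese, P. Le Doussal and A. Rosso, Europhys. Lett. {\bf 90}, 20002 (2010).

\bibitem{Dot10} V. Dotsenko, Europhys. Lett. {\bf 90}, 20003 (2010).

\bibitem{ACQ11} G. Amir, I. Corwin and J. Quastel, Commun. Pure Appl. Math. {\bf 64}, 466 (2011).

\bibitem{Sch00} K. Sch\"onhammer, Am. J. Phys. {\bf 68}, 1032 (2000).

\bibitem{GGT18} O. Giraud, A. Grabsch and C. Texier, Phys. Rev. A {\bf 97}, 053615 (2018); arXiv:1802.02555.

\bibitem{BAT19} S. Barthelm\'e, P.-O. Amblard and N. Tremblay, Bernoulli {\bf 25}, 3555 (2019); arXiv:1803.01576.

\bibitem{Efron} B. Efron, Ann. Math. Statist. {\bf 36}, 272 (1965).

\bibitem{Joh98} K. Johansson, Math. Res. Lett. {\bf 5}, 63 (1998).

\bibitem{SW51} E. H. Sondheimer and A. H. Wilson, Proc. R. Soc. Lond. A {\bf 210}, 173 (1951).

\bibitem{vZ03} B. P. van Zyl, R. K. Bhaduri, A. Suzuki and M. Brack, Phys. Rev. A {\bf 67}, 023609 (2003).

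\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya, {\it Inequalities} (Cambridge University Press, 1952).

\bibitem{DLMF} {\it NIST Digital Library of Mathematical Functions}, \url{https://dlmf.nist.gov}.

\bibitem{Oko02} A. Okounkov, Int. Math. Res. Not. {\bf 2002}, 933 (2002).

\end{thebibliography}

\onecolumngrid
\newpage

\begin{center}
{\Large Supplementary Material}
\end{center}

We check the integral used in Eq.~(\ref{airy}) and prove statement (iii).

\section{The Airy integral}

For ${\rm Re}\,\lambda>0$ one has $\int dp\,e^{\lambda p}\Ai(p)=e^{\lambda^3/3}$ \cite[Eq.~9.10.13]{DLMF}. For real $\sigma>0$, the Fourier transform of $p\mapsto e^{\sigma p/2}\Ai(s+p)$ at frequency $\nu$ is therefore $e^{\lambda^3/3-s\lambda}$, with $\lambda=\sigma/2+i\nu$. Since $(\lambda^3+\bar\lambda^3)/3=\sigma^3/12-\sigma\nu^2$, Parseval's identity gives
\[
\int dp\,e^{\sigma p}\Ai(s+p)\Ai(s'+p)
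=e^{\sigma^3/12-\bar s\sigma}\int\frac{d\nu}{2\pi}\,e^{-\sigma\nu^2-i\nu(s-s')}
=\frac{1}{\sqrt{4\pi\sigma}}\exp\Big[\frac{\sigma^3}{12}-\bar s\sigma-\frac{(s-s')^2}{4\sigma}\Big].
\]
The first and last expressions are analytic for ${\rm Re}\,\sigma>0$, so they agree on that half-plane.

\section{Other temperatures}

By (\ref{sandwich}), it is enough to study $K_{\zeta_M}$ as $N\to\infty$ with $M-N$ fixed.

Suppose first that $N\beta\to0$. Then $\zeta_M\sim N\beta\to0$. Since $w_k\le1$, we have $\zeta w_k/(1+\zeta)\le f(\zeta w_k)\le\zeta w_k$. At $x=z\sqrt{2/\beta}$, Eq.~(\ref{mehler}) gives
\[
K_{\zeta_M}(x,x)\sim N\beta\,G_\beta(x,x)\sim N\sqrt{\beta/2\pi}\;e^{-z^2},
\]
which is the Gaussian law in (iii).

At low temperature we compare the gas with a hotter one at the same chemical potential. Define $\mu$ by $\zeta_M=e^{\beta\mu}$. From (\ref{zetaM}),
\begin{equation}\label{mu}
\big|\mu-M+\tfrac12\big|=-\frac{\ln(1-e^{-\beta M})}{\beta}\le\frac{1}{\beta(e^{\beta M}-1)}\le\frac{1}{\beta^2M}.
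\end{equation}
For $a>0$ and $\gamma\ge1$, treating $a\le1$ and $a\ge1$ separately, we find
\[
|f(a^\gamma)-f(a)|\le\frac{\min(a,1)}{1+a}\le\frac{3a}{(1+a)(1+2a)}=3\,[f(2a)-f(a)].
\]
Let $0<\beta'\le\beta$. For $j=1,2$, let $L_j$ be the kernel (\ref{Kzeta}) at inverse temperature $\beta'$ and fugacity $je^{\beta'\mu}$. Apply the last inequality to each level, with $a=e^{\beta'(\mu-\epsilon_k)}$ and $\gamma=\beta/\beta'$. Using again $2|\varphi_k(x)\varphi_k(x')|\le\varphi_k(x)^2+\varphi_k(x')^2$, we obtain
\begin{equation}\label{compare}
|K_{\zeta_M}(x,x')-L_1(x,x')|\le\tfrac32\big[(L_2-L_1)(x,x)+(L_2-L_1)(x',x')\big].
\end{equation}

\subsection*{Low temperature limit in the bulk}

Let $N\beta\to\infty$, so that $\mu/N\to1$ by (\ref{mu}). Fix $y\ge1$ and take $\beta'=y/N$, which is at most $\beta$ for large $N$. Put $x=X\sqrt N+u/\sqrt N$ and $x'=X\sqrt N+u'/\sqrt N$. Equation (\ref{bulkGC}), with $c=je^y$ and $z=X\sqrt{y/2}$, gives
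\[
N^{-1/2}L_j(x,x')\to\Lambda_j(u-u'),\qquad
\Lambda_j(v)=\int\frac{dp}{2\pi}\,e^{ipv}f\big(je^{y(2-X^2-p^2)/2}\big).
\]
By (\ref{compare}),
\[
\limsup_{N\to\infty}\big|N^{-1/2}K_{\zeta_M}(x,x')-\Lambda_1(u-u')\big|\le3\,[\Lambda_2(0)-\Lambda_1(0)].
\]
Now let $y\to\infty$. The Fermi factor in $\Lambda_j$ is at most $2e^{1-p^2/2}$, and it tends almost everywhere to the indicator of $|p|<p_F$. Both $\Lambda_1(v)$ and $\Lambda_2(v)$ therefore tend to $\sin(p_Fv)/(\pi v)$, understood as $p_F/\pi$ at $v=0$. The right side above tends to zero, so $N^{-1/2}K_{\zeta_M}$ converges to this sine kernel, as stated in (iii).

\subsection*{Low temperature limit at the edge}

Let $N^{1/3}\beta\to\infty$, so that $\mu=N+O(1)$ by (\ref{mu}). Fix $b\ge1$ and take $\beta'=bN^{-1/3}$, which is at most $\beta$ for large $N$. At $x=\sqrt{2N}+s\ell_N$ and $x'=\sqrt{2N}+s'\ell_N$, Eq.~(\ref{edgeGC}) with $c=j$ gives
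\[
\ell_NL_j(x,x')\to\int dp\,\Ai(s+p)\Ai(s'+p)\,f(je^{bp}).
\]
The Fermi factor is at most $\min(1,2e^p)$. As $b\to\infty$ this integral therefore tends to $K_{\rm Ai}(s,s')$, for both values of $j$. Letting first $N\to\infty$ and then $b\to\infty$ in (\ref{compare}), we get $\ell_NK_{\zeta_M}(x,x')\to K_{\rm Ai}(s,s')$. This proves (\ref{edge}) with the Airy kernel.

Finally, (\ref{compare}) at $x=x'$ gives $K_{\zeta_{N+1}}(x,x)\le3L_2(x,x)$. With $b=1$, the kernel $L_2$ satisfies (\ref{tail}). The bound (\ref{tailn}) thus holds with $b=1$ and a larger constant, and the inclusion-exclusion argument of the main text gives (\ref{max}) with $K_{\rm Ai}$. This completes the proof of (iii).

\end{document}
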